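# An elementary proof of the limit theorem for the trimmed distance to normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán decide whether a sample is mostly normal by means of an optimally trimmed $L_2$-Wasserstein distance. Their main theorem states that this statistic is asymptotically normal and that a plug-in estimator of its variance is consistent. We give a short proof of both claims, with no strong approximation and no weak convergence of processes. As in the original, the optimal population trimming is assumed to be unique and a moment of order $4+\delta$ to be finite. The smoothness and Csörgő–Révész conditions on the density are replaced by the weaker requirement that it be positive almost everywhere on an interval carrying the distribution.

*Key words:* Impartial trimming, Wasserstein distance, Asymptotics, $L$-statistics, Variance estimation.

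## 1 Introduction.

A few discordant observations are enough to make a goodness-of-fit test reject a model that describes the rest of the data well. Munk and Czado (1998) addressed this by removing the tails from the Wasserstein distance, and Álvarez-Esteban et al. (2008) let the data choose the part to be removed. Álvarez-Esteban et al. (2010) carried this idea over to the normal family, minimizing over trimming, location and scale at once. Their inferences rest on their Theorem 2.1, a central limit theorem for the minimum together with a consistent variance estimator.

The only proof of that theorem known to us is the original one. It couples the quantile process with Brownian bridges through a weighted approximation (Csörgő and Horváth, 1993), takes the necessary tail estimates from Álvarez-Esteban et al. (2008), and proves weak convergence of a process indexed by all trimmings. The details for the variance estimator are omitted.

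Later work treats related functionals with other tools. For the untrimmed distance to a fixed law, del Barrio et al. (2018) use the Efron–Stein inequality. They center at the expectation, and return to conditions of Csörgő–Révész type in order to center at the population value. Kaji (2019) and Beare and Kaji (2025) prove convergence of the quantile process in $L_1$ without such conditions. Kaji also treats $L$-statistics with random weights, through a $\sqrt n$-limit for the integrated weights. We use none of these results.

Our proof avoids the quantile process. Exchanging two integrals expresses the error of the empirical criterion exactly as an integral against $F_n-F$, whose variance is explicit. Uniqueness forces the optimal trimming to keep or discard each quantile entirely, so the empirical trimming weights converge in $L_1$. One application of the Cauchy–Schwarz inequality then reduces the statistic to a sum of i.i.d. variables. The variance estimator needs one more lemma, based on the joint asymptotic normality of three fixed sample quantiles.

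Several of these ingredients are old. The exchange of integrals is a standard device for $L$-statistics with fixed weights (Boos, 1979; Serfling, 1980, Chapter 8). That weak convergence to an extreme point is strong is a general principle (Visintin, 1984). Bounding a difference of minima by the errors at the two minimizers is usual in stochastic programming (Shapiro, 1991). These two inequalities, and the compactness argument for consistency, also appear in the original proof. Our final uniform integrability step follows Lemma 2.1 of del Barrio et al. (2018). Each is proved below in the form needed.

Section 2 fixes the notation, states the theorem and checks that it contains the original one. The proofs are in the Appendix.

## 2 The trimmed distance and its limit law.

### 2.1 Trimming as weighted least squares.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, distribution function $F$ and finite variance. Let $F_n$ be the empirical distribution function and $\Phi$ the standard normal one. We write
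$$q=F^{-1},\qquad q_n=F_n^{-1},\qquad z=\Phi^{-1},\qquad I=\{x:0<F(x)<1\},$$
with left-continuous inverses. The norms $\|\cdot\|_r$ are those of $L_r(0,1)$.

Fix $\alpha\in[0,1)$ and put $c=1/(1-\alpha)$. Let $W$ be the set of Borel functions $w:(0,1)\to[0,c]$ with $\int_0^1w=1$, identified when equal a.e. These are the derivatives $w=h'$ of the trimming functions $h\in\mathcal C_\alpha$ of Álvarez-Esteban et al. (2010). For $\theta=(w,\mu,\sigma)\in W\times\mathbb R^2$ set
$$D(\theta)=\int_0^1(q-\mu-\sigma z)^2w,\qquad D_n(\theta)=\int_0^1(q_n-\mu-\sigma z)^2w .$$
For $\sigma\ge0$, $D(\theta)$ is the squared Wasserstein distance between $P$ and $N(\mu,\sigma^2)$ after both are trimmed by $h$.

Let $E_w$, $\mathrm{Var}_w$ and $\mathrm{Cov}_w$ refer to the probability $w(t)\,dt$. For fixed $w$, the minimizing parameters and the minimum of $D$ are
$$\sigma(w)=\frac{\mathrm{Cov}_w(q,z)}{\mathrm{Var}_w(z)},\qquad \mu(w)=E_w\big(q-\sigma(w)z\big),\qquad v(w)=\mathrm{Var}_w(q)-\frac{\mathrm{Cov}^2_w(q,z)}{\mathrm{Var}_w(z)}.\tag{1}$$
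Replacing $q$ by $q_n$ defines $v_n(w)$. Nondecreasing functions have nonnegative covariance, so the constraint $\sigma\geq0$ is immaterial. The squared trimmed distance to normality and its estimator are therefore
$$\tau_\alpha(P,\mathcal N)=\inf D=\inf v,\qquad T_{n,\alpha}=\inf D_n=\inf v_n .$$
We keep the uniqueness assumption of the original theorem:
$$v\text{ has exactly one minimizer } w_0\in W.\tag{2}$$
Put $\theta_0=(w_0,\mu_0,\sigma_0)$, where $\mu_0=\mu(w_0)$ and $\sigma_0=\sigma(w_0)$. Let $\theta_n=(w_n,\mu_n,\sigma_n)$ be any minimizer of $D_n$, chosen measurably. Lemma A.1 shows that minimizers exist and that, almost surely, $\sigma_n>0$ for all large $n$.

The variance estimator evaluates $w_n$ at the points $i/n$, so a version of $w_n$ has to be specified. When $\sigma_n>0$ we take the one prescribed in Subsection 2.3 of Álvarez-Esteban et al. (2010):
$$w_n=c\,\mathbf 1\{|r_n|\le k_n\},\qquad r_n=q_n-\mu_n-\sigma_nz,\tag{3}$$
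where $k_n\in[0,\infty]$ gives the set $\{|r_n|\le k_n\}$ measure $1-\alpha$. Such a $k_n$ exists because the level sets of $|r_n|$ are finite. The right side $w^*$ of (3) is indeed a version of $w_n$. This is trivial for $\alpha=0$, and otherwise optimality gives
$$0\ge\int_0^1 r_n^2(w_n-w^*)=\int_0^1|r_n^2-k_n^2|\,|w_n-w^*| .$$
When $\sigma_n=0$ any version may be used.

### 2.2 Asymptotic theory.

For $\theta=(w,\mu,\sigma)$ put $\psi_\theta(x,t)=(x-\mu-\sigma z(t))\,w(t)$, and define
$$l(t)=\int_{q(1/2)}^{q(t)}\psi_{\theta_0}(x,F(x))\,dx,\qquad l_n(t)=\int_{q_n(1/2)}^{q_n(t)}\psi_{\theta_n}(x,F_n(x))\,dx,$$
$$\sigma^2_\alpha(P,\mathcal N)=4\left(\int_0^1l^2-\Big(\int_0^1l\Big)^2\right),\qquad S^2_{n,\alpha}=4\left(\int_0^1l_n^2-\Big(\int_0^1l_n\Big)^2\right).$$

**Theorem 2.1** *Assume that (2) holds, that $E|X_1|^{4+\delta}<\infty$ for some $\delta>0$, and that $P$ has a density which is positive almost everywhere on $I$. Then*

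*(a) $\sqrt n\,\big(T_{n,\alpha}-\tau_\alpha(P,\mathcal N)\big)\to N\big(0,\sigma^2_\alpha(P,\mathcal N)\big)$ in distribution;*

*(b) $S^2_{n,\alpha}\to\sigma^2_\alpha(P,\mathcal N)$ in probability.*

The proof is given in the Appendix.

### 2.3 Relation to the original statement.

In place of positivity, Álvarez-Esteban et al. (2010) require a continuously differentiable density $f$ satisfying the Csörgő–Révész condition
$$\sup_x\frac{F(x)(1-F(x))\,|f'(x)|}{f^2(x)}<\infty.\tag{4}$$
This implies $f>0$ on $I$, even if the supremum is taken only over $\{f>0\}$. Indeed, suppose that a component of $\{f>0\}$ had an endpoint $x_0\in I$. By (4), $(1/f)'$ would be bounded in that component near $x_0$. Then so would $1/f$, contradicting $f(x_0)=0$. Hence Theorem 2.1 contains the original theorem. Condition (4) is not used again.

## A Appendix

The hypotheses of Theorem 2.1 are in force. Thus $F$ is a homeomorphism of $I$ onto $(0,1)$ which carries $P$ to Lebesgue measure, and $P$ has the same null sets in $I$ as Lebesgue measure.

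By the Glivenko–Cantelli theorem and the strong law, there is an event $\Omega_0$ of probability one on which all $X_i$ lie in $I$ and
$$\sup_x|F_n(x)-F(x)|\to0,\qquad \sup_n\|q_n\|_{4+\delta}<\infty.\tag{A.1}$$
On $\Omega_0$ we have $q_n\to q$ pointwise, and hence in $L_2$ by uniform integrability. The letter $K$ denotes finite constants that may depend on the sample path, but not on $n,x,s,t$.

**Lemma A.1** *The function $v_n$ attains its minimum. On $\Omega_0$ we have $\mu_n\to\mu_0$, $\sigma_n\to\sigma_0>0$ and $\|w_n-w_0\|_1\to0$.*

**Proof.** The set $W$ is bounded, closed and convex in $L_2$, hence weakly sequentially compact. Its elements are bounded by $c$, so weak convergence in $W$ implies convergence of integrals against every function in $L_1$. The quantities in (1) are rational functions of the integrals of $q,q^2,qz,z,z^2$ against $w$, with denominator $\mathrm{Var}_w(z)>0$. They are therefore jointly continuous under $L_2$ convergence of $q$ and weak convergence of $w$. In particular $v_n$ attains its minimum.

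If $w$ is a weak subsequential limit of $w_n$, then $v_n(w_n)\le v_n(w_0)$ gives $v(w)\le v(w_0)$, so $w=w_0$. Thus $w_n\to w_0$ weakly, and $(\mu_n,\sigma_n)\to(\mu_0,\sigma_0)$. We have $\sigma_0>0$ because $q$ and $z$ are strictly increasing.

Suppose that $\varepsilon\le w_0\le c-\varepsilon$ on a set of positive measure, for some $\varepsilon>0$. Split this set into parts $A,B$ of equal measure and put $\eta=\varepsilon(\mathbf 1_A-\mathbf 1_B)$. Then $w_0\pm\eta\in W$ and, as $D$ is linear in $w$,
$$v(w_0+\eta)+v(w_0-\eta)\le 2D(\theta_0)=2v(w_0).$$
This contradicts (2). Hence $w_0\in\{0,c\}$ a.e., and weak convergence yields
$$\|w_n-w_0\|_1=2\int_0^1(w_n-w_0)^+=2\int_{\{w_0=0\}}w_n\to0.\qquad\blacksquare$$

The weights will be evaluated along the segment $H_{n,s}=(1-s)F+sF_n$, $0\le s\le1$.

**Lemma A.2** *On $\Omega_0$, if $b_n\in W$ and $\|b_n-w_0\|_1\to0$, then $b_n(H_{n,s})\to w_0(F)$ in $L_1(P)$ for every $s\in[0,1)$.*

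**Proof.** For $\varphi$ continuous on $[0,1]$,
$$\int|b_n(H_{n,s})-w_0(F)|\,dP\le\int|b_n-\varphi|(H_{n,s})\,dP+\sup_x|\varphi(H_{n,s})-\varphi(F)|+\|\varphi-w_0\|_1.\tag{A.2}$$
The middle term tends to $0$ by (A.1). The observations cut $I$ into intervals on which $F_n$ is constant, and these have disjoint images under the strictly increasing map $H_{n,s}$. Substituting $t=H_{n,s}(x)$, $dt=(1-s)\,dP$, on each of them bounds the first term on the right by $\|b_n-\varphi\|_1/(1-s)$. Now let $n\to\infty$, and then let $\varphi\to w_0$ in $L_1$. ■

Recall that
$$x<q(t)\iff F(x)<t,\qquad x<q_n(t)\iff F_n(x)<t.\tag{A.3}$$
So, in the integrals defining $l(t)$ and $l_n(t)$, the values $F(x)$ and $F_n(x)$ lie between $1/2$ and $t$, where $|z|\le|z(t)|$. Bound each integral by the length of its range times the supremum of the absolute integrand. On $\Omega_0$ this gives
$$|l|\le K(1+q^2+z^2),\qquad |l_n|\le K(1+q_n^2+z^2).\tag{A.4}$$
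In particular, the variables $Y_i=2\,l(F(X_i))-2\int_0^1l$ are i.i.d. and centered, with finite variance $\sigma^2_\alpha(P,\mathcal N)$. The next result is the core of the proof.

**Proposition A.3** *For each of the two sequences $\theta_n^*=\theta_n$ and $\theta_n^*=\theta_0$,*
$$\sqrt n\,(D_n-D)(\theta_n^*)=\frac1{\sqrt n}\sum_{i=1}^nY_i+o_P(1).$$

**Proof.** We work on $\Omega_0$, where $F_n=F$ outside $I$. By (A.3) and Fubini's theorem, which applies because $q_n,q,z\in L_2$, every $\theta$ satisfies
$$\begin{aligned}(D_n-D)(\theta)&=2\int_0^1\!\!\int_{q(t)}^{q_n(t)}\psi_\theta(x,t)\,dx\,dt=-2\int_I\int_{F(x)}^{F_n(x)}\psi_\theta(x,t)\,dt\,dx\\&=-2\int_I\big(F_n(x)-F(x)\big)\int_0^1\psi_\theta(x,H_{n,s}(x))\,ds\,dx.\end{aligned}\tag{A.5}$$
Put $a(x)=\psi_{\theta_0}(x,F(x))$. Then $l(F(X_i))=\int_Ia(x)\big(\mathbf 1\{q(1/2)\le x\}-\mathbf 1\{X_i\le x\}\big)dx$. The bound (A.4) also holds with $|a|$ as integrand, so expectations may be taken under the integral, and
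$$\frac1n\sum_{i=1}^nY_i=-2\int_I\big(F_n(x)-F(x)\big)\,a(x)\,dx.\tag{A.6}$$

To compare (A.5) with (A.6), let $p=(F(1-F))^{1/4}$. Markov's inequality, for $P$ and for the normal law, gives
$$p(x)\le K(1+|x|)^{-1-\delta/4},\qquad |z(t)|\le K(t(1-t))^{-1/4}.$$
Hence $p$ is integrable and $1+|x|\le K/p(x)$. Since $H_{n,s}\ge(1-s)F$ and $1-H_{n,s}\ge(1-s)(1-F)$, we also have $|z(H_{n,s})|\le K/(p\sqrt{1-s})$. It follows that
$$e_n(x,s)=p(x)\sqrt{1-s}\,\big(\psi_{\theta^*_n}(x,H_{n,s}(x))-a(x)\big)$$
satisfies $|e_n|\le K$, and that $d\nu=p(x)(1-s)^{-1/2}\,dx\,ds$ is a finite measure on $I\times[0,1)$.

By Lemmas A.1 and A.2, for each $s<1$ we have $e_n(\cdot,s)\to0$ in $P$-measure. The same then holds for the finite measure $p\,dx\ll P$. Bounded convergence, first in $x$ and then in $s$, gives $\int e_n^2\,d\nu\to0$ on $\Omega_0$.

Finally, $Z_n=\sqrt n\,(F_n-F)/p^2$ satisfies $EZ_n^2(x)=1$ for all $x\in I$, so $\int Z_n^2\,d\nu=O_P(1)$. Subtracting (A.6) from (A.5),
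$$\Big|\sqrt n\,(D_n-D)(\theta_n^*)-\frac1{\sqrt n}\sum_{i=1}^nY_i\Big|=2\Big|\int Z_ne_n\,d\nu\Big|\le2\Big(\int Z_n^2\,d\nu\int e_n^2\,d\nu\Big)^{1/2}=o_P(1).\qquad\blacksquare$$

This is all that part (a) requires. For part (b) we need the endpoint $s=1$ of Lemma A.2, where $w_n$ is evaluated only on the grid $i/n$. Set $w_n(0)=w_n(1)=0$; these values do not enter $l_n$.

We use the classical limit theorem for sample quantiles (van der Vaart, 1998, Corollary 21.5). If $t_1,t_2,t_3\in(0,1)$ are distinct and $F$ has a finite positive derivative at each $q(t_j)$, then $\sqrt n\,(q_n(t_j)-q(t_j))_{j\le3}$ converges in law to a centered normal vector. Its covariance matrix, with entries $(t_i\wedge t_j-t_it_j)/(F'(q(t_i))F'(q(t_j)))$, is nonsingular. Since $P$ has a density, this applies to almost every triple.

**Lemma A.4** $E\int|w_n(F_n)-w_0(F)|\,dP\to0$.

**Proof.** Call the sets $((i-1)/n,i/n]\cap(0,1)$ cells. On each cell $q_n$ is constant and $r_n$ is continuous. So, when $\sigma_n>0$, (3) shows that $w_n$ is constant on every cell where $r_n$ takes neither of the values $\pm k_n$. We first show that this covers all but $o_P(n)$ cells.

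Let $B_n$ be the union of the cells where $r_n$ takes the value $k_n$. Fix a triple as above and a nonzero $\beta\in\mathbb R^3$ with $\sum\beta_j=\sum\beta_jz(t_j)=0$. If all three $t_j$ lie in $B_n$, then $q_n(t_j)=k_n+\mu_n+\sigma_nz(t_j')$ for some $t_j'$ with $|t_j'-t_j|\le1/n$. For large $n$ this gives
$$\Big|\sum_j\beta_jq_n(t_j)\Big|=\sigma_n\Big|\sum_j\beta_j\big(z(t_j')-z(t_j)\big)\Big|\le\frac{C\sigma_n}n,$$
with $C$ nonrandom. But $\sigma_n\to\sigma_0$ a.s., while $\sqrt n\sum\beta_j(q_n(t_j)-q(t_j))$ has a nondegenerate normal limit. Hence $\Pr(t_1,t_2,t_3\in B_n)\to0$. Integrating over triples gives $E|B_n|^3\to0$, where $|B_n|$ is the Lebesgue measure of $B_n$. The value $-k_n$ is treated in the same way, which proves the claim.

For $\varphi$ continuous on $[0,1]$, the claim and Lemma A.1 give
$$M_n:=\frac1n\sum_{i=0}^n(w_n-\varphi)^2(i/n)=\|w_n-\varphi\|_2^2+o_P(1)\to\|w_0-\varphi\|_2^2$$
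in probability, and in mean by boundedness. The masses $\Delta_i=P\{x:F_n(x)=i/n\}$, $0\le i\le n$, are uniform spacings, so $E\Delta_i^2=2/((n+1)(n+2))$. By the Cauchy–Schwarz inequality,
$$E\int|w_n-\varphi|(F_n)\,dP=E\sum_{i=0}^n\Delta_i\,|w_n-\varphi|(i/n)\le(2\,EM_n)^{1/2}.$$
The triangle inequality (A.2), with $s=1$ and $b_n=w_n$, now gives
$$\limsup_nE\int|w_n(F_n)-w_0(F)|\,dP\le(\sqrt2+1)\|w_0-\varphi\|_2,$$
and the right side can be made arbitrarily small. ■

**Proof of Theorem 2.1.** (a) Since $\theta_0$ minimizes $D$ and $\theta_n$ minimizes $D_n$,
$$(D_n-D)(\theta_n)\le T_{n,\alpha}-\tau_\alpha(P,\mathcal N)\le(D_n-D)(\theta_0).$$
By Proposition A.3, $\sqrt n\,(T_{n,\alpha}-\tau_\alpha(P,\mathcal N))=n^{-1/2}\sum_{i\le n}Y_i+o_P(1)$. The central limit theorem for i.i.d. variables gives the result.

(b) By Lemma A.4, every subsequence has a further subsequence along which, almost surely, $w_n(F_n)\to w_0(F)$ in $L_1(P)$. Fix a sample path in $\Omega_0$ with this property and argue along that subsequence. By Lemma A.1 and (A.1), on each compact subinterval of $I$ the functions $\psi_{\theta_n}(x,F_n(x))$ are eventually uniformly bounded and converge in Lebesgue measure to $\psi_{\theta_0}(x,F(x))$. Since $q_n(t)\to q(t)\in I$ for every $t$, we get $l_n\to l$ pointwise.

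By (A.4) and (A.1), $l_n$ is bounded in $L_{2+\delta/2}$. Hence $l_n\to l$ in $L_2$, and $S^2_{n,\alpha}\to\sigma^2_\alpha(P,\mathcal N)$ along the further subsequence. The first subsequence was arbitrary, so the whole sequence converges in probability. ■
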